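# Two Tower Recommendation Models Attain the Minimax Rate at Every Embedding Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A two tower recommender predicts a rating by the inner product of a user embedding and an item embedding. For $n$ independent ratings, $\beta$-smooth embeddings of fixed dimension $p$, and covariates of intrinsic dimension $d$, its squared error is known to be $O(n^{-2\beta/(2\beta+d)}\log^2 n)$. We determine the minimax risk jointly in the sample size, the signal size, the noise level and $p$. At a given signal size the risk has the same order for every $p$, including $p=\infty$. A two tower ReLU network trained by a semidefinite program attains it, with no logarithm in the leading term. We also allow ratings to share users and items. This adds two terms that depend on the numbers of users and items, and both are optimal for rating graphs with balanced degrees. The upper and lower bounds match up to constants, except for a squared logarithm in these terms when an intrinsic dimension equals twice the smoothness.

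## 1 Introduction

Large recommendation platforms often retrieve items with two neural networks, one for users and one for items, whose outputs are compared by an inner product [1]. Jaiswal [2, Theorem 4.5] gave a statistical guarantee for this design. Suppose that each of the $p$ coordinates of the true embeddings has $\beta$-Hölder norm at most $M$, and let $d$ be the larger of the two intrinsic dimensions. Then penalized least squares has squared error $O(n^{-2\beta/(2\beta+d)}\log^2n)$.

Besides the logarithm, this guarantee has two restrictions. First, it treats $p$ as a constant. The $2p$ coordinates are approximated separately, so the parameter count is proportional to $p$ and the effective sample size is $n/p$. Second, its proof treats the rated pairs as independent, although one user normally rates many items. We remove the logarithm and both restrictions.

**Contributions:** Let $A=pM^2$, which is the largest possible score, and let the noise level satisfy $\sigma^2\le A^2n$. For $d\neq2\beta$ we prove that the minimax risk over the class of [2] is of order
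$$
A^{\frac{2d}{2\beta+d}}\Big(\frac{\sigma^2}{n}\Big)^{\frac{2\beta}{2\beta+d}}+A^2n^{-\min\{1,\,2\beta/d\}},\tag{1}
$$
with constants independent of $n,p,M,\sigma$ (Theorems 4.5 and 4.6). Learning $p$ pairs of coordinates is therefore no harder than learning a single pair of the same total size. The upper bound holds for every joint law of the covariates and for embeddings into Hilbert space, and the estimator runs in polynomial time.

When ratings share users and items, the last term of (1) splits into a user term and an item term. This determines how many distinct users and items the rate $n^{-2\beta/(2\beta+d)}$ requires.

We also obtain a bound free of $p$ for towers trained in all layers with weight decay (Theorem 4.7). Finally, we show that linear estimators, such as kernel ridge regression, can lose a factor $\log n$ that the two tower estimator does not (Theorem 4.8).

## 2 Prior Work

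**Two Tower Models:** The closest result is [2], and the manuscript [3] announces one of the same kind. Nakada and Cai [4] study two tower ReLU networks under ranking and contrastive losses. They prove optimality up to logarithms for a fixed embedding dimension.

**Neural Regression:** Rates for compositional models and for sets of low Minkowski dimension were obtained in [5, 6]. Nagler and Langer [7] combine the two settings and reach $(\log n/n)^{2\beta/(2\beta+d)}$, with a width that grows with the number of components. Ou and Bölcskei [8] remove the logarithm for Lipschitz regression. Bounds for nonparametric low-rank regression [9, 10] grow with the rank or hold it fixed. For fixed $p$ and independent pairs, classical entropy arguments already give the rate $n^{-2\beta/(2\beta+d)}$ by exhaustive search over a net. Our contribution is the uniformity in $p$, $A$ and $\sigma$, the treatment of shared users and items, and an efficient estimator.

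**Max-Norm and Multiscale Methods:** The use of Grothendieck's inequality to control matrix factorizations with bounded rows is due to Srebro and Shraibman [11]; see also [12]. We apply it to each pair of resolution levels. Dividing an error budget among such pairs is standard in hyperbolic cross approximation [13], where the many equally costly pairs produce logarithms. Here the inner product structure makes the costs decay geometrically. We also borrow the use of uniform covers to get low-noise rates [14], and the observation that linear estimators see only second moments [15].

**Dependent Ratings:** Graham, Niu and Powell [16] study regression on a complete graph whose errors contain node effects. We consider general graphs in which the dependence comes from shared covariates. A related transition between the number of measurements and the number of subjects occurs for functional data [17].

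## 3 Preliminaries

We write $\mathcal N(\epsilon,\mathcal F)$ for the covering number of $\mathcal F$ in the maximum or supremum norm. For $\beta>0$ put $\underline\beta=\lceil\beta\rceil-1$, and for $\varphi:[0,1]^D\to\mathbb R$ let
$$
\|\varphi\|_\beta=\max_{|\alpha|\le\underline\beta}\|\partial^\alpha\varphi\|_\infty+\max_{|\alpha|=\underline\beta}\sup_{x\ne x'}\frac{|\partial^\alpha\varphi(x)-\partial^\alpha\varphi(x')|}{\|x-x'\|_\infty^{\beta-\underline\beta}}.
$$
For non-integer $\beta$ this is the norm of [2]. For integer $\beta$ it is at most a constant times that norm. If $f$ takes values in $\mathbb R^p$, where $\mathbb R^\infty$ means $\ell^2$, we set $\|f\|_\beta=\sup_{\|v\|_2\le1}\|\langle v,f\rangle\|_\beta$. Networks use the ReLU activation and have a linear last layer.

### 3.1 Two Tower Recommendation Model

The index $s=1$ refers to users and $s=2$ to items. Their covariates are $x\in[0,1]^{D_1}$ and $\tilde x\in[0,1]^{D_2}$. For $1\le p\le\infty$ and $A>0$, define
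$$
\mathcal T_p(A)=\big\{\langle f(x),\tilde f(\tilde x)\rangle:\ f,\tilde f\text{ take values in }\mathbb R^p,\ \|f\|_{\beta_1}\le\sqrt A,\ \|\tilde f\|_{\beta_2}\le\sqrt A\big\}.
$$
In the class of [2], every coordinate has norm at most $M$. By Cauchy–Schwarz, that class is contained in $\mathcal T_p(pM^2)$. It also contains $\mathcal T_1(pM^2)$, as one sees by taking all $p$ coordinates equal. It therefore suffices to prove upper bounds for $\mathcal T_p$ and lower bounds for $\mathcal T_1$.

## 4 Asymptotic Behaviors

We observe $n=|\Omega|$ ratings
$$
y_e=R^*(x_e,\tilde x_e)+\xi_e,\qquad e\in\Omega,\qquad R^*\in\mathcal T_p(A).
$$
Given all covariates, the $\xi_e$ are independent and satisfy $\mathbb E\exp(\lambda\xi_e)\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$. The covariates lie in compact sets $S_s\subset[0,1]^{D_s}$ with
$$
\mathcal N(\delta,S_s)\le C_0\delta^{-d_s}\qquad(0<\delta\le1),\tag{2}
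$$
where $d_s>0$. This is the quantitative form of the Minkowski dimension assumption. It holds for every $d_s$ above the upper Minkowski dimension, and at the dimension itself for compact smooth manifolds. Put
$$
a_s=d_s/\beta_s,\qquad a=\max\{a_1,a_2\},\qquad S=S_1\times S_2.
$$
We consider two sampling schemes.

* **(P) Independent pairs.** The pairs $(x_e,\tilde x_e)$ are independent, with an arbitrary common law $\mu$ on $S$. We set $m_s=n_s=n$.
* **(G) Shared users and items.** The set $\Omega$ is the edge set of a fixed bipartite graph with $n_1$ users and $n_2$ items. Each vertex on side $s$ independently draws one covariate from a law $\mu_s$ on $S_s$, and each rating uses the covariates of its endpoints. We set $\mu=\mu_1\otimes\mu_2$ and $m_s=n/\Delta_s$, where $\Delta_s$ is the largest degree on side $s$.

We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the norm and inner product given by averaging over $\Omega$. Supremum norms of scores are taken over $S$. **Constants $C,c$ depend only on $\beta_s,d_s,D_s$ and the covering constants of $S_s$.** They never depend on $p,A,\sigma,\mu$ or $\Omega$.

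### 4.1 Problem Formulation and Analysis

For each integer $J\ge0$, Appendix A.1 constructs explicit ReLU features $\phi_\nu$ for users and $\tilde\phi_\nu$ for items. They are grouped into levels $I_j$ and $\tilde I_j$, $0\le j\le J$, and do not depend on $S$. On each side they have two properties, for a constant $K$.

* **(F1)** Every feature is bounded by $1$, and at most $K$ features of each level are nonzero at any point.
* **(F2)** At most $C2^{a_sj}$ features of level $j$ are *active*, meaning not identically zero on $S_s$.

The towers are
$$
f_U=\sum_{j=0}^J2^{-j}\sum_{\nu\in I_j}\phi_\nu U_\nu,\qquad \tilde f_V=\sum_{j=0}^J2^{-j}\sum_{\nu\in\tilde I_j}\tilde\phi_\nu V_\nu,
$$
where the output weights $U_\nu,V_\nu$ are vectors of any common finite dimension. With the constant $C_1$ of Appendix A.1, let
$$
\mathcal R_J(A)=\big\{\langle f_U,\tilde f_V\rangle:\ \|U_\nu\|_2,\|V_\nu\|_2\le C_1\sqrt A\text{ for all }\nu\big\}.
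$$
The score is a linear function of the Gram matrix of the output weights. That matrix ranges over all positive semidefinite matrices with diagonal at most $C_1^2A$. Hence $\mathcal R_J(A)=A\mathcal R_J(1)$ is convex. It is also symmetric, and by (F1) its elements are bounded by $CA$.

Set
$$
\epsilon_n=\min\{1,\sigma^2/(A^2n)\}^{1/(2+a)},
$$
and let $J\ge0$ be the least integer with $2^{-J}\le\max\{\epsilon_n,1/n\}$. Our estimator is any $\hat R\in\mathcal R_J(A)$ such that
$$
\|y-\hat R\|_n^2\le\min_{R\in\mathcal R_J(A)}\|y-R\|_n^2+A^24^{-J}.\tag{3}
$$
At most $2Kn(J+1)$ features are nonzero on the data, and the others can be given weight zero. So (3) is a semidefinite program of polynomial size, to be solved to inverse polynomial accuracy. It requires no knowledge of $p$, $\mu$ or the sets $S_s$.

**Theorem 4.1.** *Let $1\le p\le\infty$ and $R^*\in\mathcal T_p(A)$.*

*(i) For every $J\ge0$ there is $R_0\in\mathcal R_J(A)$ with $\|R_0-R^*\|_\infty\le CA2^{-J}$.*

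*(ii) If $A\le1$ and $0<\epsilon\le1/2$, there are two networks whose inner product is within $\epsilon$ of $R^*$ on $S$. They have depth at most $C$ and at most $C\epsilon^{-a}$ nonzero parameters, each of magnitude at most $\epsilon^{-C}$.*

Part (ii) removes the dependence on $p$ from Theorem 4.1 of [2]. The networks approximate the score without approximating the true embeddings, and their output dimension need not be $p$. All proofs are in Appendix A.

### 4.2 Robust Convergence

The main theorem rests on three lemmas, each uniform in $J$. The first says that the whole two tower class obeys the entropy bound of one scalar Hölder ball.

**Lemma 4.2.** *For all $\epsilon>0$, $\log\mathcal N(\epsilon,\mathcal R_J(1))\le C\epsilon^{-a}$.*

The second transfers accuracy from the observed pairs to new users and items. For $m\ge1$ define
$$
\omega_b(m)=\begin{cases}m^{-1},&b<2,\\ m^{-1}(1+\log m)^2,&b=2,\\ m^{-2/b},&b>2.\end{cases}
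$$

**Lemma 4.3.** *Under (P) or (G), for every $t\ge1$, with probability at least $1-2e^{-t}$ all $h\in\mathcal R_J(1)$ satisfy*
$$
\|h\|_\mu^2\le4\|h\|_n^2+C\sum_{s=1}^2\Big(\omega_{a_s}(m_s)+\frac t{m_s}\Big).
$$

The third bounds how much noise the class can fit.

**Lemma 4.4.** *Fix any covariates in $S$, and let $g$ be a standard Gaussian vector in $\mathbb R^\Omega$. For every $r>0$,*
$$
\mathbb E\sup\big\{\langle g,h\rangle_n:\ h\in\mathcal R_J(2A),\ \|h\|_n\le r\big\}\le C\sqrt{2^{aJ}/n}\,\big(r+A2^{-J}\big).
$$

**Theorem 4.5 (Main theorem).** *Assume (2) and either (P) or (G). For all $1\le p\le\infty$, $A>0$, $\sigma\ge0$ and $R^*\in\mathcal T_p(A)$, the estimator (3) satisfies*
$$
\mathbb E\|\hat R-R^*\|_\mu^2\le C\rho,\qquad \rho=A^2\big(\epsilon_n^2+\omega_{a_1}(m_1)+\omega_{a_2}(m_2)\big).
$$
*Moreover, for every $t\ge1$, with probability at least $1-4e^{-t}$,*
$$
\|\hat R-R^*\|_\mu^2\le C\rho+Ct\Big(\frac{\sigma^2}n+\frac{A^2}{m_1}+\frac{A^2}{m_2}\Big).
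$$

To compare with [2], take scheme (P), $\beta_1=\beta_2=\beta$, $d=\max\{d_1,d_2\}$, and fixed $A$ and $\sigma$. The error is then $O(n^{-2\beta/(2\beta+d)})$ with probability at least $1-4\exp(-n^{d/(2\beta+d)})$, uniformly in $p$. The next theorem gives the matching lower bound, already for $p=1$.

**Theorem 4.6.** *Suppose also that $\mathcal N(\delta,S_s)\ge c_0\delta^{-d_s}$ for $0<\delta\le1$, and that the noise is $N(0,\sigma^2)$. Under (P), and under (G) for every graph,*
$$
\inf_{\check R}\ \sup_{\mu=\mu_1\otimes\mu_2}\ \sup_{R^*\in\mathcal T_1(A)}\mathbb E\|\check R-R^*\|_\mu^2\ge cA^2\Big(\epsilon_n^2+n_1^{-\min\{1,2/a_1\}}+n_2^{-\min\{1,2/a_2\}}\Big),
$$
*where the infimum is over all estimators.*

Under (P), the two theorems prove (1).

Under (G), call a graph *balanced* if at least half of its edges have both endpoint degrees at most a fixed multiple of the average on their side. This allows some very active users and very popular items. Applying (3) to those edges alone gives $m_s\gtrsim n_s$. Thus, for every balanced graph and $a_1,a_2\ne2$, Theorem 4.6 gives the exact order of the minimax risk, with constants that also depend on the fixed multiple.

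In particular, for such graphs and fixed $A,\sigma>0$, the rate $n^{-2/(2+a)}$ is attainable if and only if
$$
n_s\gtrsim n^{\max\{2,a_s\}/(2+a)}\qquad(s=1,2).
$$
Below this threshold, the error is governed by the number of distinct users or items.

#### 4.2.1 Theoretical Guarantees for Fully Trained Towers and Linear Methods

The estimator (3) trains only the output layers. We now return to the type of estimator used in [2]. Consider pairs of networks with any common output dimension, each with depth at most $L$ and at most $W$ nonzero parameters bounded by $B$. Clip their inner product to $[-1,1]$. Let $\hat R_\lambda$ minimize $\|y-R\|_n^2+\lambda\operatorname{Pen}(R)$ over this class, where $\operatorname{Pen}$ is the sum of the squared parameters. After rescaling the ratings we may assume $A,\sigma\le1$.

**Theorem 4.7.** *Assume (2), (P), $A,\sigma\le1$ and $n\ge3$. For a sufficiently large constant $C_2$, take $L=C_2$, $W=\lceil C_2(n/\log n)^{a/(2+a)}\rceil$ and $B=n^{C_2}$. Let $R_0$ be the clipped approximant of Theorem 4.1(ii) with $\epsilon=\frac12(\log n/n)^{1/(2+a)}$. For all $p\le\infty$, $\lambda\ge0$ and $t\ge1$, with probability at least $1-3e^{-t}$,*
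$$
\|\hat R_\lambda-R^*\|_\mu^2\le C\Big(\frac{\log n}n\Big)^{2/(2+a)}+\frac{Ct}n+4\lambda\operatorname{Pen}(R_0).
$$

As in [2], $\lambda$ should be small enough that the last term does not dominate. The exponent of the logarithm then drops from $2$ to $2/(2+a)<1$, and $p$ does not appear.

One might try to obtain Theorem 4.5 by kernel ridge regression or by projection on a hyperbolic cross. These estimators are *linear*: they have the form $\sum_ey_eH_e$, where the functions $H_e$ depend only on the covariates. No such estimator suffices in general.

**Theorem 4.8.** *Let $S_1=S_2=[0,1]^d$, let $\mu$ be uniform, let $\beta_1=\beta_2=\beta$ be a non-integer, and let the noise be $N(0,1)$. Under (P), for all large $n$, every linear estimator $\check R$ satisfies*
$$
\sup_{R^*\in\mathcal T_1(1)}\mathbb E\|\check R-R^*\|_\mu^2\ge c\,n^{-2\beta/(2\beta+d)}\log n.
$$

## 5 Summary and Outlook

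The minimax risk of the two tower model is set by smoothness, intrinsic dimension, signal size, noise level, and the numbers of ratings, users and items. The embedding dimension matters only through the signal size. Bounding the norms of the output weights is enough to attain this risk, and it makes training convex. A natural next question is the exact risk for graphs in which most ratings involve a few users or items.

## A Deferred Proofs

Besides symmetrization and Dudley's chaining bound, we use the following published results.

* **(T1) Multiplication** [18, Appendix A]. Fix $\theta>0$. For every $\eta\in(0,1/2)$, some network approximates $zz'$ within $\eta$ on $[-1,1]^2$ and vanishes there whenever $zz'=0$. It has depth at most $C_\theta$ and at most $C_\theta\eta^{-\theta}$ nonzero parameters, each bounded by $\eta^{-C_\theta}$.
* **(T2) Carl–Pajor inequality, in dual form** [19]. Let $V_1,\dots,V_N$ lie in the unit ball of a Hilbert space, and let $1\le r\le N$. There is a subspace of $\mathbb R^N$ of dimension at most $r$ that comes within $C\sqrt{\log(2N)/r}$, in maximum norm, of every vector $(\langle U,V_l\rangle)_{l\le N}$ with $\|U\|\le1$.
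* **(T3) Grothendieck's inequality** [20, §3.5]. For a real matrix $G$ and vectors of norm at most one, $\sum G_{ll'}\langle U_l,V_{l'}\rangle\le2\max\sum G_{ll'}\varsigma_l\varsigma'_{l'}$. The maximum is over sign vectors $\varsigma,\varsigma'$.
* **(T4) Talagrand's comparison theorem** [20, §§8.5–8.6]. Let $T\subset\mathbb R^n$ be bounded and contain $0$. Let $\xi$ have independent $\sigma$-sub-Gaussian coordinates, and let $g$ be standard Gaussian. With probability at least $1-2e^{-t}$, $\sup_{v\in T}\langle\xi,v\rangle\le C\sigma(\mathbb E\sup_{v\in T}\langle g,v\rangle+\sqrt t\sup_{v\in T}\|v\|_2)$.
* **(T5) Talagrand's concentration inequality** [21]. Let $Z=\sup_h|\sum_lX_l(h)|$ for independent, centered, separable processes $X_l$, not necessarily identically distributed. If $|X_l(h)|\le b$ and $\sum_l\operatorname{Var}X_l(h)\le v$ for all $h$, then $Z\le2\mathbb EZ+C(\sqrt{vt}+bt)$ with probability at least $1-e^{-t}$.

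### A.1 Proof of Theorem 4.1

**Step 1: the features.** Work on one side and omit its index. Let $h_j=1/\lceil2^{j/\beta}\rceil$ and $G_j=h_j\mathbb Z^D\cap[0,1]^D$. The functions
$$
\Lambda_{j,z}(x)=\prod_{l=1}^D\big(1-|x_l-z_l|/h_j\big)_+,\qquad z\in G_j,
$$
sum to one on the cube, and at most $2^D$ of them are nonzero at any point.

Let $T_z\varphi$ be the Taylor polynomial of degree $\underline\beta$ at $z$. For $|\alpha|\le\underline\beta$,
$$
|\partial^\alpha(\varphi-T_z\varphi)(x)|\le C\|\varphi\|_\beta\|x-z\|_\infty^{\beta-|\alpha|}.\tag{4}
$$
Hence $P_j\varphi=\sum_z\Lambda_{j,z}T_z\varphi$ is within $C2^{-j}\|\varphi\|_\beta$ of $\varphi$.

For $j\ge1$, let $I_j$ consist of the triples $\nu=(z,z',\alpha)$ with $z\in G_j$, $z'\in G_{j-1}$, $\Lambda_{j,z}\Lambda_{j-1,z'}\not\equiv0$ and $|\alpha|\le\underline\beta$. Put
$$
\psi_\nu(x)=\Lambda_{j,z}(x)\Lambda_{j-1,z'}(x)\Big(\frac{x-z}{h_j}\Big)^\alpha,\qquad c_\nu(\varphi)=\frac{2^jh_j^{|\alpha|}}{\alpha!}\,\partial^\alpha(\varphi-T_{z'}\varphi)(z).
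$$
Expanding $T_z\varphi-T_{z'}\varphi$ around $z$ gives
$$
P_j\varphi-P_{j-1}\varphi=\sum_{z,z'}\Lambda_{j,z}\Lambda_{j-1,z'}(T_z\varphi-T_{z'}\varphi)=2^{-j}\sum_{\nu\in I_j}c_\nu(\varphi)\psi_\nu.
$$
For $j=0$, omit the factor and the Taylor polynomial that involve $z'$. The last sum is then $P_0\varphi$.

Since $\|z-z'\|_\infty\le h_j+h_{j-1}\le Ch_j$, (4) gives $|c_\nu(\varphi)|\le C_1\|\varphi\|_\beta$. We fix $C_1$, depending only on $\beta_s$ and $D_s$, so that this holds on both sides.

Each $\psi_\nu$ is a product of at most $2D+\underline\beta$ piecewise linear factors with values in $[-1,1]$, because clipping $(x_l-z_l)/h_j$ to that interval does not change the product. Each factor is a network of bounded size. Multiply the factors successively using (T1) with $\theta=a/4$, clipping to $[-1,1]$ after each step. This gives a network $\phi_\nu$ of bounded depth, with at most $C2^{a(J-j)/2}$ nonzero parameters, such that
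$$
|\phi_\nu|\le1,\qquad|\phi_\nu-\psi_\nu|\le4^{j-J},\qquad\phi_\nu=0\text{ wherever }\psi_\nu=0.
$$
Property (F1) follows. A ball of radius $h_j$ meets the supports of a bounded number of level-$j$ features, so (2) gives (F2). Together the active features use at most
$$
C\sum_{j\le J}2^{aj}2^{a(J-j)/2}\le C2^{aJ}\tag{5}
$$
nonzero parameters, each bounded by $C2^{CJ}$.

**Step 2: part (i).** Let $\|f\|_\beta\le\sqrt A$. The linear functional $v\mapsto c_\nu(\langle v,f\rangle)$ has norm at most $C_1\sqrt A$. Let $U_\nu$ represent it. Applying Step 1 to $\langle v,f\rangle$ for every unit vector $v$ gives
$$
\sup_x\|f(x)-f_U(x)\|_2\le C\sqrt A\Big(2^{-J}+\sum_{j\le J}2^{-j}4^{j-J}\Big)\le C\sqrt A\,2^{-J}.
$$
Do the same for $\tilde f$. The finitely many vectors $U_\nu,V_\nu$ span a finite-dimensional space, so $R_0=\langle f_U,\tilde f_V\rangle$ lies in $\mathcal R_J(A)$. Cauchy–Schwarz proves (i).

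**Step 3: compressing one matrix.** Let $\mathcal M(N,N')$ be the set of $N\times N'$ matrices $(\langle U_l,V_{l'}\rangle)$ formed from vectors of norm at most one. Fix $\gamma=\min\{a,1\}/2$.

*Claim. Let $N\ge N'$ and $0<\delta<1$. There are an integer $r$ and an entrywise $2\delta$-net $\mathcal Z$ of $\mathcal M(N,N')$, consisting of products $PQ$ with $P\in[-1,1]^{N\times r}$ and $Q\in[-2,2]^{r\times N'}$, such that*
$$
(N+N')r+\log|\mathcal Z|\le CN(N')^{1-\gamma/6}\delta^{-\gamma}.\tag{6}
$$

Take $r=\min\{N',\lceil C\delta^{-2}\log(2N')\rceil\}$. Every $Z\in\mathcal M(N,N')$ is within $\delta$ of a matrix $Z'$ of rank at most $r$. This is trivial if $r=N'$, and otherwise follows by applying (T2) to the rows. The entries of $Z'$ are at most $2$ in absolute value.

Among the rows of $Z'$, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. After padding with zeros, $Z'=PQ$ with $P$ and $Q$ as stated.

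Round the entries of $P$ and $Q$ toward zero to multiples of $\delta/(3r)$. This changes each entry of $PQ$ by at most $\delta$, and leaves at most $(13r/\delta)^{2Nr}$ possibilities. Finally,
$$
r\le C(N')^{1-\gamma/3}\big(\delta^{-2}\log(2N')\big)^{\gamma/3},\qquad \big(\log(2N')\big)^{\gamma/3}\log(13N'/\delta)\le C(N')^{\gamma/6}\delta^{-\gamma/3}.
$$
These two bounds give (6).

**Step 4: compressing the score.** Collect the active features of level $j$ into vectors $\boldsymbol\phi_j$ and $\tilde{\boldsymbol\phi}_j$, padded with zeros to a common length $N_j=\lceil C2^{aj}\rceil$. On $S$, every $h\in\mathcal R_J(1)$ has the form
$$
h=C_1^2\sum_{j,k=0}^J2^{-j-k}\,\boldsymbol\phi_j^\top Z_{jk}\tilde{\boldsymbol\phi}_k,\qquad Z_{jk}\in\mathcal M(N_j,N_k).\tag{7}
$$
By (F1), changing $Z_{jk}$ entrywise by $\delta$ changes $h$ by at most $C2^{-j-k}\delta$.

Fix a real $T\ge0$. For a block $(j,k)$ write $\ell=j+k$, $m=\min\{j,k\}$ and $T_m=T+\gamma m/12$. At most two blocks share a pair $(\ell,m)$. If $\ell\ge T_m$, replace the block by zero. Otherwise replace it by an element of the net from Step 3 with $\delta=2^{-3(T_m-\ell)/2}$, transposing if necessary. The total error is at most
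$$
C\sum_{m\ge0}\Big(\sum_{\ell\ge T_m}2^{-\ell}+\sum_{\ell<T_m}2^{-T_m}2^{-(T_m-\ell)/2}\Big)\le C\sum_{m\ge0}2^{-T_m}\le C2^{-T}.\tag{8}
$$
Since $3\gamma/2<a$, the sum of (6) over the retained blocks is at most
$$
C\sum_{m\ge0}2^{-a\gamma m/6}\sum_{\ell<T_m}2^{a\ell+3\gamma(T_m-\ell)/2}\le C\sum_{m\ge0}2^{aT-a\gamma m/12}\le C2^{aT}.\tag{9}
$$

Up to its scalar factor, a retained block is $\langle P^\top\boldsymbol\phi_j,Q\tilde{\boldsymbol\phi}_k\rangle$, or the transposed version of this. Concatenating these vectors over the blocks gives two linear output layers with at most $C2^{aT}$ nonzero weights, all bounded by $C$. Apply this to the approximant from (i), with $T=J$ and $2^{-J}$ a sufficiently small constant multiple of $\epsilon$. Together with (5), this proves (ii). ∎

**Proof of Lemma 4.2.** By (8) and (9), the functions produced in Step 4 form a $C2^{-T}$-net of log-cardinality at most $C2^{aT}$, for every $T\ge0$. At radii above the uniform bound on the class, the zero function is a net. ∎

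**Proof of Lemma 4.3.** We first prove a general statement.

*Claim. Let $\mathcal F$ be a convex class that contains $0$, is uniformly bounded by $C$, and satisfies $\log\mathcal N(\epsilon,\mathcal F)\le C\epsilon^{-b}$. Let $q_l$ be finitely many independent random seminorms with $q_l\le\|\cdot\|_\infty$. Let the weights $w_l\in[0,1/m]$ sum to one. Put $Q(h)^2=\sum_lw_lq_l(h)^2$ and $\bar Q(h)^2=\mathbb EQ(h)^2$. With probability at least $1-e^{-t}$,*
$$
\bar Q(h)^2\le2Q(h)^2+C\big(\omega_b(m)+t/m\big)\qquad\text{for all }h\in\mathcal F.\tag{10}
$$

Write $\omega=\omega_b(m)$, and for $r>0$ let
$$
\mathcal F_r=\{h\in\mathcal F:\bar Q(h)\le r\},\qquad Z=\sup_{\mathcal F_r}|Q^2-\bar Q^2|,\qquad\hat r=\sup_{\mathcal F_r}Q.
$$
Then $\hat r^2\le r^2+Z$. For independent random signs $\varsigma_l$, put $X_h=\sum_l\varsigma_lw_lq_l(h)^2$. For $h,h'\in\mathcal F_r$ we have
$$
|q_l(h)^2-q_l(h')^2|\le\|h-h'\|_\infty\big(q_l(h)+q_l(h')\big).
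$$
Consequently, given the $q_l$, the increment $X_h-X_{h'}$ is bounded by $2\hat r\|h-h'\|_\infty$ and is sub-Gaussian with parameter $2\hat rm^{-1/2}\|h-h'\|_\infty$. Chaining down to scale $m^{-1/b}$ gives
$$
\mathbb E_\varsigma\sup_{\mathcal F_r}|X_h|\le C\hat r\Big(m^{-1/b}+m^{-1/2}\int_{m^{-1/b}}^C\epsilon^{-b/2}\,d\epsilon\Big)\le C\hat r\sqrt\omega.
$$
By symmetrization, $\mathbb EZ\le C\sqrt\omega\sqrt{r^2+\mathbb EZ}$, so $\mathbb EZ\le C(r\sqrt\omega+\omega)$.

The summands $w_lq_l(h)^2$ are at most $C/m$, and their variances sum to at most $Cr^2/m$. By (T5), with probability at least $1-e^{-t}$,
$$
Z\le C\big(r\sqrt{\omega+t/m}+\omega+t/m\big).
$$
Choose $r^2$ to be a large constant multiple of $\omega+t/m$, so that $Z\le r^2/2$ on this event. If $\bar Q(h)\le r$, then (10) is immediate. Otherwise $rh/\bar Q(h)\in\mathcal F_r$, and homogeneity gives $Q(h)^2\ge\bar Q(h)^2/2$. This proves the claim.

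Under (P), apply the claim to $\mathcal R_J(1)$ with $q_e(h)=|h(x_e,\tilde x_e)|$ and $w_e=1/n$. Lemma 4.2 allows $b=a$, and the lemma follows.

Under (G), assume by symmetry that $a=a_1$. Discard isolated vertices and condition on the item covariates. For each user $u$, put
$$
w_u=\frac{\deg u}n,\qquad q_u(h)^2=\frac1{\deg u}\sum_{i:(u,i)\in\Omega}h(x_u,\tilde x_i)^2.
$$
These seminorms are conditionally independent, and $Q(h)=\|h\|_n$. With probability at least $1-e^{-t}$, the claim gives, for all $h\in\mathcal R_J(1)$,
$$
\int\sum_i\frac{\deg i}n\,h(x,\tilde x_i)^2\,d\mu_1(x)\le2\|h\|_n^2+C\big(\omega_{a_1}(m_1)+t/m_1\big).\tag{11}
$$

Every section $h(x,\cdot)$ belongs to the convex class
$$
\mathcal G=\Big\{\sum_{k\le J}2^{-k}c_k^\top\tilde{\boldsymbol\phi}_k:\ \|c_k\|_\infty\le2KC_1^2\Big\}.
$$
To cover $\mathcal G$ on $S_2$, drop the levels $k\ge T$ and round the other coefficients to precision $2^{-3(T-k)/2}$. The error is at most $C2^{-T}$. By (F2), the log-cardinality is at most $C\sum_{k<T}2^{a_2k}(1+T-k)\le C2^{a_2T}$.

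The claim therefore applies to $\mathcal G$ with $b=a_2$, $q_i(\varphi)=|\varphi(\tilde x_i)|$ and $w_i=\deg(i)/n$. With probability at least $1-e^{-t}$, simultaneously for all $h$ and $x$,
$$
\int h(x,\tilde x)^2\,d\mu_2(\tilde x)\le2\sum_i\frac{\deg i}n\,h(x,\tilde x_i)^2+C\big(\omega_{a_2}(m_2)+t/m_2\big).
$$
Integrate over $x$ and use (11). ∎

**Proof of Lemma 4.4.** Let $\kappa=2/(2+a)$, so that $1-a/2<\kappa<1$. For a block $(j,k)$ put $v=J-\max\{j,k\}$ and $m=\min\{j,k\}$. Then $j+k=J-v+m$. Call the block *coarse* if $m\le\kappa v$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^\Omega$ onto the span of the evaluations of all products of active features in coarse blocks. Then
$$
\operatorname{rank}\Pi\le C\sum_{v\ge0}\sum_{m\le\kappa v}2^{a(J-v+m)}\le C2^{aJ}\sum_{v\ge0}2^{-a(1-\kappa)v}\le C2^{aJ}.
$$
Hence the expected supremum of $\langle\Pi g,h\rangle_n$ is at most $Cr\sqrt{2^{aJ}/n}$.

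In $\langle(I-\Pi)g,h\rangle_n$, the coarse blocks of (7) contribute zero. For any other block, (T3) gives
$$
\sup_{Z\in\mathcal M(N_j,N_k)}\big\langle(I-\Pi)g,\boldsymbol\phi_j^\top Z\tilde{\boldsymbol\phi}_k\big\rangle_n\le2\max_{\varsigma,\varsigma'}\big\langle(I-\Pi)g,(\varsigma^\top\boldsymbol\phi_j)(\varsigma'^\top\tilde{\boldsymbol\phi}_k)\big\rangle_n.
$$
The maximum is over $2^{N_j+N_k}$ centered Gaussian variables. By (F1), each has standard deviation at most $K^2/\sqrt n$. The expected maximum is thus at most $C2^{a(J-v)/2}/\sqrt n$. Summing with the weights in (7) gives at most
$$
\frac{CA}{\sqrt n}\sum_{v\ge0}\sum_{m>\kappa v}2^{-(J-v+m)}2^{a(J-v)/2}\le CA2^{-J}\sqrt{\frac{2^{aJ}}n}\sum_{v\ge0}2^{(1-a/2-\kappa)v}.
$$
The last series converges. ∎

### A.2 Proof of Theorem 4.5

If $\sigma^2>A^2n$, then $\epsilon_n=1$ and the result follows from $\|\hat R-R^*\|_\infty\le CA$. Assume now that $\sigma^2\le A^2n$. The choice of $J$ gives $\epsilon_n\le2^{1-J}$, and hence
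$$
\sigma\sqrt{2^{aJ}/n}=A\epsilon_n^{1+a/2}2^{aJ/2}\le CA2^{-J}.\tag{12}
$$

Let $R_0$ be given by Theorem 4.1(i), and put $\hat h=\hat R-R_0$. By convexity and symmetry, $\hat h\in\mathcal R_J(2A)$. Expanding (3) gives
$$
\|\hat R-R^*\|_n^2\le\|R_0-R^*\|_n^2+2\langle\xi,\hat h\rangle_n+A^24^{-J},
$$
and therefore
$$
\|\hat h\|_n^2\le CA^24^{-J}+4\langle\xi,\hat h\rangle_n.\tag{13}
$$

Set $r=A2^{-J}+\sigma\sqrt{t/n}$ and condition on the covariates. By (T4), Lemma 4.4 and (12), with probability at least $1-2e^{-t}$,
$$
\sup_{h\in\mathcal R_J(2A),\ \|h\|_n\le r}\langle\xi,h\rangle_n\le CA2^{-J}(r+A2^{-J})+C\sigma r\sqrt{t/n}\le Cr^2.
$$
Scaling $\hat h$ toward zero shows that $\langle\xi,\hat h\rangle_n\le Cr\max\{r,\|\hat h\|_n\}$. With (13), this gives $\|\hat h\|_n\le Cr$.

Now apply Lemma 4.3 to $\hat h/(2A)$ and add the approximation error of $R_0$. With probability at least $1-4e^{-t}$,
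$$
\|\hat R-R^*\|_\mu^2\le Cr^2+CA^2\sum_{s=1}^2\Big(\omega_{a_s}(m_s)+\frac t{m_s}\Big).
$$
Since $4^{-J}\le\epsilon_n^2+n^{-2}$ and $n^{-2}\le1/m_s\le\omega_{a_s}(m_s)$, this is the stated tail bound. Finally, $\sigma^2/n=A^2\epsilon_n^{2+a}\le\rho$ and $A^2/m_s\le\rho$. Integrating the tail therefore gives the bound in expectation. ∎

### A.3 Proof of Theorem 4.6

Scheme (P) with a product law is scheme (G) on a perfect matching, so we treat (G). We use Assouad's method on the user side.

Given an integer $N\ge1$, let $\delta=(c_0/N)^{1/d_1}\le1$. A maximal $\delta$-separated subset of $S_1$ is a $\delta$-cover, so it contains $N$ points $z_1,\dots,z_N$. Fix a smooth function $\chi$ supported in $[-1/3,1/3]^{D_1}$ with $\chi(0)=1$. For $\theta\in\{\pm1\}^N$, put
$$
f_\theta(x)=c\sqrt A\,\delta^{\beta_1}\sum_l\theta_l\,\chi\big((x-z_l)/\delta\big),\qquad\tilde f\equiv\sqrt A.
$$
The supports are at least $\delta/3$ apart, so $R_\theta=f_\theta\tilde f\in\mathcal T_1(A)$ when $c$ is small. Also $R_\theta(z_l,\cdot)=\theta_lb$, where $b=c'AN^{-1/a_1}$ and we may take $c'\le1/2$.

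Let $\mu_1$ be supported on these points, and let $\mu_2$ be arbitrary. Let $\tau_l$ be the largest total variation distance between the data laws for two sign vectors that differ only at $l$. Since $\frac12\{(w-b)^2+(w+b)^2\}\ge b^2$ for every real $w$, the risk of any estimator, averaged over $\theta$, is at least
$$
b^2\sum_l\mu_1\{z_l\}(1-\tau_l).\tag{14}
$$
The two laws agree on the event that no user has covariate $z_l$, so $\tau_l\le n_1\mu_1\{z_l\}$. We make three choices.

1. Take $N=2n_1$ and $\mu_1$ uniform. Then $\tau_l\le1/2$, and (14) is at least $cA^2n_1^{-2/a_1}$.
2. Take $N=2$ and $\mu_1\{z_1\}=1/(2n_1)$. The first term of (14) is at least $cA^2/n_1$.
3. If $\sigma>0$, take $N=\lceil(A^2n/\sigma^2)^{a_1/(2+a_1)}\rceil$ and $\mu_1$ uniform. The Kullback–Leibler divergence between the two laws is $2nb^2/(N\sigma^2)\le1/2$. Pinsker's inequality gives $\tau_l\le1/2$, so (14) is at least $cA^2\min\{1,\sigma^2/(A^2n)\}^{2/(2+a_1)}$.

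The same three bounds hold on the item side. The largest of the six is at least their average, which proves the theorem. ∎

### A.4 Proof of Theorem 4.7

Units with no nonzero incoming parameter can be deleted, so we may assume that all widths are at most $W$. Each tower then has at most $(CW^2)^W$ sparsity patterns. For each pattern, the clipped score is an $n^C$-Lipschitz function of the parameters, because the depth is bounded and $W,B\le n^C$. The class therefore has a $1/n$-net $\mathcal E$ in supremum norm, with values in $[-1,1]$ and $\log|\mathcal E|\le CW\log n$.

For $h=R-R^*$, put
$$
\mathcal L(R)=\|y-R\|_n^2-\|y-R^*\|_n^2=\|h\|_n^2-2\langle\xi,h\rangle_n.
$$
Integrating first over the noise, and using $h^2\le4$, we get
$$
\mathbb Ee^{-n\mathcal L(R)/4}\le\mathbb Ee^{-n\|h\|_n^2/8}\le e^{-n\|h\|_\mu^2/16},\qquad\mathbb Ee^{n\mathcal L(R)/4}\le e^{3n\|h\|_\infty^2/8}.
$$
The approximant $R_0$ belongs to the class when $C_2$ is large. Clipping does not increase its error, since $|R^*|\le1$. By Markov's inequality and a union bound, each of the following holds with probability at least $1-e^{-t}$:

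* $\|R-R^*\|_\mu^2\le4\mathcal L(R)+16(\log|\mathcal E|+t)/n$ for all $R\in\mathcal E$;
* $\mathcal L(R_0)\le\frac32\epsilon^2+4t/n$;
* $n^{-1}\sum_e|\xi_e|\le Ct$.

On the third event, replacing $\hat R_\lambda$ by its nearest element of $\mathcal E$ changes both $\mathcal L$ and the squared error by at most $Ct/n$. By definition, $\mathcal L(\hat R_\lambda)\le\mathcal L(R_0)+\lambda\operatorname{Pen}(R_0)$. Combining these bounds with $W\log n/n\le C(\log n/n)^{2/(2+a)}$ proves the theorem. ∎

### A.5 Proof of Theorem 4.8

Take orthonormal, compactly supported wavelets on $\mathbb R^d$ of regularity greater than $\beta$. At every level $j\ge j_0$, at least $c2^{jd}$ of them are supported in the cube. Since $\beta$ is not an integer, any combination of these with coefficients bounded by $c2^{-j(\beta+d/2)}$ has $\beta$-Hölder norm at most one [22, Chapter 6].

Let $\ell=\lfloor\log_2n/(2\beta+d)\rfloor$. Draw $f$ and $\tilde f$ independently, with independent uniformly signed coefficients $\pm c2^{-j(\beta+d/2)}$ at levels $j_0\le j\le\ell$. Then $R^*=f\tilde f\in\mathcal T_1(1)$. Its coefficients in the product wavelet system are centered and uncorrelated. Their covariance matrix $\Sigma$ is diagonal, with entries $c^42^{-(j+k)(2\beta+d)}$.

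The risk of a linear estimator is a quadratic function of these coefficients. Its average is therefore unchanged if we replace the prior by $N(0,\Sigma)$, and so is at least the Bayes risk under that Gaussian prior. Let $X$ be the design matrix of the product system. Then $\mathbb EX^\top X=nI$, and convexity of the trace of the inverse bounds the Bayes risk from below:
$$
\mathbb E\operatorname{tr}(\Sigma^{-1}+X^\top X)^{-1}\ge\operatorname{tr}(\Sigma^{-1}+nI)^{-1}.
$$
For large $n$, at least $c\ell2^{\ell d}$ coefficients have $j+k=\ell$. Each has variance at least $c/n$ and so contributes at least $c/n$. The total is at least $cn^{-2\beta/(2\beta+d)}\log n$. ∎

## B Limitations

When $d_s=2\beta_s$, the upper and lower bounds on the corresponding user or item term differ by a squared logarithm. Under (P) with fixed $A,\sigma>0$ that term is negligible, and the rate remains exact. For unbalanced graphs both bounds hold but need not match.

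The lower bound is a worst case over covariate laws, so particular laws may allow smaller user and item terms. Scheme (G) assumes that the graph is independent of the covariates. Our constants depend on the ambient dimensions, and the estimator (3) uses $\beta_1,\beta_2,a,A$ and $\sigma$.

The bound without logarithms concerns towers with prescribed hidden layers. For fully trained towers we prove only Theorem 4.7, which assumes independent pairs and a global minimizer. We report no experiments.
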